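# How Random Must the Weights Be? A Sharp Threshold for Weighted Empirical Processes of Stationary Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take the weights of a weighted empirical process to be $n^{-1/2}$ times a row of a fixed table of $m$ sign vectors of length $n$, the row being drawn at random and independently of the observations. If $m/\log n\to\infty$, then all but a vanishing proportion of tables give asymptotically the same law as independent Gaussian weights, uniformly over all stationary sequences in a fixed $\mathbb R^r$. Donsker's theorem then holds for every stationary ergodic sequence, with no mixing condition, and for every triangular array of stationary rows with a common marginal and the Glivenko–Cantelli property. For such arrays the condition $m/\log n\to\infty$ is also necessary. If $\liminf m/\log n=0$, then for any choice of tables the central limit theorem already fails for a single weakly mixing two-valued sequence.

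AMS Subject Classification: Primary 60F17; secondary 60F05, 60G10, 62G30.

Key Words and Phrases: Weighted empirical process, random weights, stationary sequence, randomization, transportation inequality, random convolution.

## 1. Introduction.

The large sample theory of rank statistics and robust estimators in the model $Y_{n,j}=\Delta d_{n,j}+X_{n,j}$ rests on the process

$$W_n(t)=\sum_{j=1}^n d_{n,j}\{I[X_{n,j}\le t]-F(t)\},\tag{1.1}$$

where $F$ is the distribution function (d.f.) of the errors. Ahmad and Lin (1981) studied its weak convergence when the observations are independent and the weights are random, independent of the observations, and dependent among themselves. Later work covers exchangeable weights (Præstgaard and Wellner (1993)) and predictable weights (Koul and Ossiander (1994)).

When the observations are independent, they supply the randomness behind the Gaussian limit, and constant weights do just as well. For dependent observations one usually assumes a rate of mixing (Koul (1977), Doukhan, Massart and Rio (1995)). Ergodicity alone gives no central limit theorem (Volný (1990)).

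Random weights can take the place of mixing. This is the principle behind randomized experiments and behind the theorems of Sudakov (1978) and Bobkov (2003) on typical weighted sums. Related results use a random frequency (Peligrad and Wu (2010)) or, for arbitrary ergodic processes, random sampling times (Davydov and Tempelman (2022)). We ask how much randomness the weights need in order that (1.1) converge for *all* stationary ergodic observations.

We measure randomness by the number $m$ of values that the weight vector can take. Independent signs take $2^n$ values. Constructions with $k$-wise independence, such as Joffe's (1974), take polynomially many for fixed $k$. Even uncorrelated signs take at least $n$. No argument that ignores stationarity can work with $m=o(n)$, as the last remark of Section 2 shows.

The answer for sign weights is that $m$ must be large compared with $\log n$. Equivalently, the number of random bits must exceed $\log_2\log n$ by an amount tending to infinity. Theorem 2.1 proves sufficiency, uniformly over all stationary laws. The table of possible weights is fixed first, and the law of the observations may be chosen with full knowledge of it. Theorem 2.6 proves that the threshold is exact for triangular arrays, and that $m=o(\log n)$ fails even for one fixed sequence. For fixed sequences the boundary case $m\asymp\log n$ is left open. Corollary 2.8 gives applications to rank statistics and to smooth L and M estimators.

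The proof concerns random convolution operators. Second moments of such operators have been studied by Salem and Zygmund (1954) and by Krahmer, Mendelson and Rauhut (2014), but here the whole distribution is needed for all inputs at once. We reveal the worst input one Fourier level at a time, and use transportation inequalities to turn the weighted sum into a martingale with Gaussian increments. Lemma 2.2, which does this, may be useful elsewhere. It draws on the chaining of mutual information (Asadi, Abbe and Verdú (2018)) and on the adapted form of Talagrand's (1996) inequality (see Backhoff, Beiglböck, Lin and Zalashko (2017)).

## 2. Main Results.

A *table* is an $m\times n$ matrix $\varepsilon$ with entries $\pm1$. Its weights are $d_{n,j}=n^{-1/2}\varepsilon_{\iota j}$, where $\iota$ is uniform on $\{1,\dots,m\}$ and independent of the observations. For $x=(x_1,\dots,x_n)$ with $x_j\in\mathbb R^r$, put

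$$V_x^i(t)=n^{-1/2}\sum_{j=1}^n\varepsilon_{ij}I[x_j\le t],\qquad V_x^g(t)=n^{-1/2}\sum_{j=1}^n g_jI[x_j\le t].$$

Here $t\in\mathbb R^r$, the order is coordinatewise, and the $g_j$ are independent $N(0,1)$. Let $\rho(\varepsilon,x)$ be the bounded Lipschitz distance $d_{BL}$, for the supremum norm, between the empirical law of $V_x^1,\dots,V_x^m$ and the law of $V_x^g$. Define

$$\rho_r(\varepsilon)=\sup_X E\,\rho\big(\varepsilon,(X_1,\dots,X_n)\big),$$

where $X$ ranges over all strictly stationary sequences in $\mathbb R^r$.

**THEOREM 2.1.** *Fix $r\ge1$ and assume that $m=m_n$ satisfies $m/\log n\to\infty$. If $\varepsilon$ is uniformly distributed over the $m\times n$ tables, then $E\rho_r(\varepsilon)\to0$.*

**REMARK.** The supremum over $X$ is taken after the table has been fixed. Neither ergodicity nor continuity of the marginal d.f. is assumed.

**PROOF.** Let $N$ be the power of 2 with $2n\le N<4n$. By stationarity,

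$$\rho_r(\varepsilon)\le\max_{x_1,\dots,x_N}\ \frac1n\sum_{s=0}^{n-1}\rho\big(\varepsilon,(x_{s+1},\dots,x_{s+n})\big).\tag{2.1}$$

For a real sequence $y$ write

$$U_y(i,s)=n^{-1/2}\sum_{j=1}^n\varepsilon_{ij}y_{j+s},\qquad v_y(s)=n^{-1}\sum_{j=1}^ny_{j+s}^2,$$

and write $U_A$ when $y=1_A$. We establish (a) convergence of the finite dimensional distributions and (b) tightness. Both hold uniformly in the sequence, on average over $s$.

We first fix notation on the cyclic group $\mathbb Z_n$. For $y,z\in\mathbb R^n$ let $(y,z)=n^{-1}\sum y_jz_j$, let $\|y\|_p=(n^{-1}\sum|y_j|^p)^{1/p}$, and let $\|y\|=\|y\|_2$. For an $m\times n$ matrix $B$ let $|B|^2=\sum B_{ij}^2$ and

$$(B\star y)(i,s)=n^{-1/2}\sum_jB_{ij}y_{j+s}\qquad(\text{indices mod }n).$$

The average over $i\le m$ and $s\in\mathbb Z_n$ is denoted by $\langle\cdot\rangle$. The letter $g$ denotes a matrix of independent $N(0,1)$ variables, and $\mathbf i=\sqrt{-1}$. Constants $C$ are absolute unless a subscript indicates otherwise.

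For a *frequency* $0\le k\le n/2$, let $\Pi_k$ be the orthogonal projection on the span of $\cos(2\pi kj/n)$ and $\sin(2\pi kj/n)$. Put $\Pi_S=\sum_{k\in S}\Pi_k$. This projection has constant diagonal $\operatorname{rk}\Pi_S/n$. The law of $g\Pi_S$ is denoted by $\gamma_S$. Parseval's identity reads

$$\langle(B\star y)^2\rangle=\frac1m\operatorname{tr}(BQ_yB^T),\qquad Q_y=\sum_k\frac{\|\Pi_ky\|^2}{\operatorname{rk}\Pi_k}\,\Pi_k,\tag{2.2}$$

and $Q_y$ has constant diagonal $\|y\|^2/n$. With

$$\Lambda(B)=\sup_\alpha\frac1{mn}\sum_i\Big|\sum_jB_{ij}e^{\mathbf ij\alpha}\Big|^2,$$

we have

$$\langle(B\star y)^2\rangle\le\Lambda(B)\|y\|^2,\qquad |B\Pi_S|^2\le m\Lambda(B)\operatorname{rk}\Pi_S.\tag{2.3}$$

Let $B=\varepsilon$ or $B=g$. By Bernstein's inequality for trigonometric polynomials, $\Lambda(B)$ is at most twice the maximum over $8n$ equally spaced values of $\alpha$. The sub-Gaussian bound gives $E\exp\{|\sum_jB_{ij}e^{\mathbf ij\alpha}|^2/8n\}\le\sqrt2$. Hence $E\exp\{m\Lambda(B)/16\}\le8n2^{m/2}$, so that

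$$E\Lambda(B)\le C\ \text{ if }m\ge\log n,\qquad P[\Lambda(B)>16]\to0\ \text{ if }m/\log n\to\infty.\tag{2.4}$$

We write $D(\cdot\|\cdot)$ for relative entropy, $H$ for Shannon entropy and $\mathcal W$ for the quadratic Wasserstein distance. Two elementary facts will be used about a finite-valued function $M$ of a random matrix $B$. First, $E\,D(\mathcal L(B\mid M)\|\mathcal L(B))=H(M)$. Second, if $M$ has a prefix-free code over $A$ letters, then $H(M)$ is at most $\log A$ times the mean length of the code.

**(a) Convergence of the finite dimensional distributions.** Three lemmas are needed.

**LEMMA 2.2.** *Let $G$ be a random $m\times n$ matrix and let $M_0,\dots,M_L$ be finite-valued random variables. Suppose that $M_l$ determines $M_{l-1}$, a set $S_l$ of frequencies, and a vector $y_l=\Pi_{S_l}y_l$. Suppose that the $S_l$ are disjoint and that $\max_k\|\Pi_ky_l\|^2\le b_l$ for constants $b_l$. Put $\bar S_l=S_0\cup\dots\cup S_l$ and $\bar y=\sum_ly_l$, and assume that*

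$$h_l=E\,D\big(\mathcal L(G\Pi_{\bar S_l}\mid M_l)\,\|\,\gamma_{\bar S_l}\big)<\infty .$$

*Then there is a function $Z=(Z(i,s))$ of $(M_L,G\Pi_{\bar S_L})$ such that*

$$E\langle(G\star\bar y-Z)^2\rangle\le\frac2m\sum_lb_lh_l,\tag{2.5}$$

*and, for every $s$ and every $z\in\mathbb C^m$,*

$$E\exp\Big\{\sum_iz_iZ(i,s)-\tfrac12\|\bar y\|^2\sum_iz_i^2\Big\}=1.\tag{2.6}$$

**PROOF.** We use Talagrand's (1996) inequality in the following form. Let $\mu$ have finite relative entropy with respect to the standard Gaussian law $\gamma$ on a Euclidean space. Let $\tau$ apply to each coordinate its conditional d.f. given the preceding coordinates, followed by the normal quantile function. Then $\tau$ maps $\mu$ to $\gamma$, and $\int|x-\tau x|^2d\mu\le2D(\mu\|\gamma)$.

The $\sigma$-fields $\mathcal H_l=\sigma(M_l,G\Pi_{\bar S_{l-1}})$ increase with $l$. By the chain rule,

$$E\,D\big(\mathcal L(G\Pi_{S_l}\mid\mathcal H_l)\,\|\,\gamma_{S_l}\big)\le h_l .$$

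Apply $\tau$ conditionally on $\mathcal H_l$. This gives a function $G_l$ of $(M_l,G\Pi_{\bar S_l})$ which has conditional law $\gamma_{S_l}$ given $\mathcal H_l$ and satisfies $E|G\Pi_{S_l}-G_l|^2\le2h_l$. Set

$$Z=\Big(\sum_lG_l\Big)\star\bar y=\sum_lG_l\star y_l .$$

Then (2.5) follows from (2.2). Given $\mathcal H_l$, the variables $(G_l\star y_l)(i,s)$, $i\le m$, are independent $N(0,\|y_l\|^2)$, and the earlier terms of the sum are known. Since $\|\bar y\|^2=\sum\|y_l\|^2$, successive conditioning gives (2.6). ‖

The next lemma allows us to apply this to signs. Part (i) uses a coupling of the kind introduced by Marton (1996). Part (ii) uses the martingale embedding of Eldan, Mikulincer and Zhai (2020).

**LEMMA 2.3.** *Let $\xi$ be a random table whose law has relative entropy $h$ with respect to the uniform law.*

*(i) There is a coupling of $\xi$ with a uniform table $\xi'$ such that*

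$$E\operatorname{tr}\{(\xi-\xi')Q(\xi-\xi')^T\}\le C\{bh+q(mh/n)^{1/2}\}$$

*for every nonnegative definite $Q$ with operator norm at most $b$ and diagonal entries at most $q/n$.*

*(ii) If $K=\operatorname{rk}\Pi_S$, then $\mathcal W^2(\mathcal L(\xi\Pi_S),\gamma_S)\le C\{h+mK(K/n)^{1/2}\}$.*

**PROOF.** (i) List the entries as $\xi_1,\dots,\xi_{mn}$ and let $\mu_p=E[\xi_p\mid\xi_1,\dots,\xi_{p-1}]$. The chain rule and Pinsker's inequality give $\sum E\mu_p^2\le2h$.

Given $\xi$, reverse the entries independently. Reverse $\xi_p$ with probability $|\mu_p|/(1+|\mu_p|)$ if $\xi_p\mu_p>0$, and leave it unchanged otherwise. Each new entry is a fair sign given the preceding old and new entries, so the resulting table $\xi'$ is uniform.

Given $\xi$, the differences $\xi_p-\xi_p'$ are independent, with means at most $2|\mu_p|$ in modulus and variances at most $4|\mu_p|$. The expectation in (i) is therefore at most

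$$4b\sum E\mu_p^2+\frac{4q}n\sum E|\mu_p|\le8bh+\frac{4q}n(2mnh)^{1/2}.$$

(ii) By (i), $E|(\xi-\xi')\Pi_S|^2\le C(h+mK^2/n)$. It remains to couple one row $\eta$ of fair signs with a Gaussian row.

Write $\Pi_S=A^TA$, where $A$ is $K\times n$ and $AA^T=I$. Realize $\eta_j$ as the position of a Brownian motion at its exit time $\tau_j$ from $(-1,1)$, independently for different $j$. Put $p_t=P[\tau_1>t]$. Then $p_t$ decays exponentially and $\int_0^\infty p_t\,dt=1$.

On an enlarged space there is a $K$-dimensional Brownian motion $\beta$ with

$$A\eta=\int_0^\infty\Sigma_t^{1/2}d\beta_t,\qquad\Sigma_t=A\operatorname{diag}(I[\tau_j>t])A^T.$$

The vector $\int_0^\infty p_t^{1/2}d\beta_t$ is standard normal. The columns of $A$ have squared length $K/n$, so $E|\Sigma_t-p_tI|^2\le p_tK^2/n$. For $a\ge0$ we have $(\sqrt a-\sqrt p)^2\le\min\{a+p,(a-p)^2/p\}$. Applying this to the eigenvalues of $\Sigma_t$ gives

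$$E|\Sigma_t^{1/2}-p_t^{1/2}I|^2\le\min\{2Kp_t,K^2/n\}\le(2p_t)^{1/2}K(K/n)^{1/2}.$$

Integrate over $t$ and sum over the $m$ rows. ‖

**LEMMA 2.4.** *For $u>0$ let*

$$\Theta_n(u)=\sup_{\|y\|_\infty\le1}\frac1n\sum_{s\in\mathbb Z_n}\Big|\frac1m\sum_ie^{\mathbf iu(\varepsilon\star y)(i,s)}-e^{-u^2\|y\|^2/2}\Big|.$$

*If $m/\log n\to\infty$, then $E\Theta_n(u)\to0$.*

**PROOF.** Let $y=y(\varepsilon)$ attain the supremum if $\Lambda(\varepsilon)\le16$, and let $y=0$ otherwise. Round the coefficients of $y$ in the real orthonormal trigonometric basis towards zero, to multiples of $n^{-2}$. This changes $\varepsilon\star y$ by $O(n^{-1/2})$ uniformly. By (2.4) it suffices to treat the rounded vector, which we again call $y$. It satisfies $\|y\|\le1$, $\|y\|_\infty\le2$ and $H(y)\le Cn\log n$.

For $l\ge0$ put

$$S_l=\{k:4^{-l-1}<\|\Pi_ky\|^2\le4^{-l}\},\qquad y_l=\Pi_{S_l}y,\qquad M_l=\Pi_{\bar S_l}y,\qquad K_l=\operatorname{rk}\Pi_{\bar S_l}.$$

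We can code $M_l$ by listing its nonzero coefficients with their positions, followed by a stop symbol. Together with $\|y\|\le1$, this gives

$$K_l\le8\cdot4^l,\qquad\sum_l4^{-l}K_l\le11,\qquad H(M_l)\le C(1+EK_l)\log n.\tag{2.7}$$

Fix $0<\kappa<1$ and let $n$ be large. Consider the $\lceil1/\kappa\rceil$ largest integers $L$ with $8\cdot4^L\le\kappa n$. By (2.7), one of them satisfies

$$4^{-L}EK_L\le11\kappa,\qquad K_L\le\kappa n,\qquad4^{-L}n\le C_\kappa.\tag{2.8}$$

Write $y=\bar y+y_*$, where $\bar y=y_0+\dots+y_L$. We treat the two parts in turn.

*The large coefficients.* Let $\sigma^2=\kappa^{1/4}$ and $G=(1-\sigma^2)^{1/2}\varepsilon+\sigma g$, with $g$ independent of $\varepsilon$. By (2.3) and independence,

$$E\langle((G-\varepsilon)\star\bar y)^2\rangle\le C\sigma^2.\tag{2.9}$$

The operation that produces $G$ from $\varepsilon$ preserves each $\gamma_S$. Two normal laws with covariance $\sigma^2I$ and means $a,a'$ have relative entropy $|a-a'|^2/2\sigma^2$. Joint convexity of relative entropy and Lemma 2.3(ii) therefore give, for $l\le L$,

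$$h_l\le\frac1{2\sigma^2}E\,\mathcal W^2\big(\mathcal L(\varepsilon\Pi_{\bar S_l}\mid M_l),\gamma_{\bar S_l}\big)\le\frac C{\sigma^2}\{H(M_l)+m\kappa^{1/2}EK_l\}.$$

Apply Lemma 2.2 with $b_l=4^{-l}$. By (2.7), the resulting $Z$ satisfies

$$E\langle(G\star\bar y-Z)^2\rangle\le C\sigma^{-2}\{m^{-1}\log n+\kappa^{1/2}\}.\tag{2.10}$$

*The small coefficients.* Let $\mathcal H=\sigma(y,G\Pi_{\bar S_L})$, so that $Z$ is $\mathcal H$-measurable. Let $h$ be the relative entropy of $\mathcal L(\varepsilon\mid\mathcal H)$ with respect to the uniform law. Then $Eh$ equals $H(y)$ plus the conditional mutual information between $\varepsilon$ and $G\Pi_{\bar S_L}$ given $y$. Comparison with the law of $\sigma g\Pi_{\bar S_L}$ bounds this information by $E|\varepsilon\Pi_{\bar S_L}|^2/2\sigma^2$. Hence, by (2.3),

$$Eh\le Cn\log n+8m\sigma^{-2}EK_L .$$

Apply Lemma 2.3(i) conditionally on $\mathcal H$, with $Q=Q_{y_*}$, $b=4^{-L}$ and $q=1$. We obtain a uniform table $\varepsilon'$, independent of $\mathcal H$, such that

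$$E\langle((\varepsilon-\varepsilon')\star y_*)^2\rangle\le C\Big\{\frac{4^{-L}Eh}m+\Big(\frac{Eh}{mn}\Big)^{1/2}\Big\}\le C\Big\{\frac\kappa{\sigma^2}+\frac{\kappa^{1/2}}\sigma\Big\}+o(1),$$

where the last step uses (2.8). Put $Z'=Z+\varepsilon'\star y_*$. Combining this bound with (2.9) and (2.10),

$$E\langle(\varepsilon\star y-Z')^2\rangle\le C\kappa^{1/4}+o(1).\tag{2.11}$$

*The law of $Z'$.* Fix $s$. Given $\mathcal H$, the variables $e^{\mathbf iuZ'(i,s)}$, $i\le m$, are independent with means $c\,e^{\mathbf iuZ(i,s)}$, where $c=\prod_j\cos(uy_{*j}/\sqrt n)$. Since $\|y_*\|_\infty\le2+K_L^{1/2}$,

$$|c-e^{-u^2\|y_*\|^2/2}|\le Cu^4\|y_*\|_\infty^2/n\le Cu^4(\kappa+n^{-1}).$$

By (2.6), the variables $\exp\{\mathbf iuZ(i,s)+u^2\|\bar y\|^2/2\}$, $i\le m$, have mean one and are uncorrelated. They are bounded by $e^{u^2/2}$. These facts give

$$E\Big|\frac1m\sum_ie^{\mathbf iuZ'(i,s)}-e^{-u^2\|y\|^2/2}\Big|\le C_u(m^{-1/2}+\kappa+n^{-1}).$$

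With (2.11) we get $\limsup E\Theta_n(u)\le C_u\kappa^{1/8}$, and $\kappa$ is arbitrary. ‖

We now pass from cyclic shifts to ordinary shifts. Taking the supremum over all real sequences bounded by $R$, we claim that

$$\Xi_n(R)=\sup_{|y_j|\le R}\frac1n\sum_{s=0}^{n-1}\Big|\frac1m\sum_ie^{\mathbf iU_y(i,s)}-e^{-v_y(s)/2}\Big|\quad\text{satisfies}\quad E\,\Xi_n(R)\to0.\tag{2.12}$$

Let $b=\lceil\beta n\rceil$ with $0<\beta<1$, and let $y^0=(y_1,\dots,y_n)$. Put $z_k=y_k-y_{k-n}$ for $n<k\le n+b$, and $z_k=0$ otherwise. For $0\le s<b$,

$$U_y(i,s)-(\varepsilon\star y^0)(i,s)=n^{-1/2}\sum_{j=n-b+1}^n\varepsilon_{ij}z_{j+s}.$$

Let $\Lambda'$ be the value of $\Lambda$ for the last $b$ columns of $\varepsilon$. By Parseval's identity on $\mathbb Z$, the mean square of this difference over $i\le m$ and $s<b$ is at most $4R^2\Lambda'b/n$. Also $|v_y(s)-\|y^0\|^2|\le R^2b/n$. Hence the summands in (2.12) have average over $s<b$ at most

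$$(n/b)\Theta_n(R)+2R(\Lambda'b/n)^{1/2}+R^2b/n.$$

This bound does not depend on $y$, so it holds for every block of $b$ consecutive shifts. Thus $\Xi_n(R)$ is at most twice the bound. Lemma 2.4 and (2.4) give $\limsup E\,\Xi_n(R)\le C_R\beta^{1/2}$, which proves (2.12).

**(b) Tightness.** Here the cyclic notation refers to $\mathbb Z_N$. For an $m\times N$ matrix $B$ and $0<\delta\le1$, define

$$\Gamma_\delta(B)=\sup\{\langle w\cdot(B\star1_A)\rangle:\ \#A\le\delta N,\ |w(i,s)|\le1,\ \langle|w|\rangle\le\delta\}.$$

Second moments give only $E\Gamma_\delta(g)\le C\delta$, which is not enough for chaining. To gain a power of $\delta$, we show that the large Fourier coefficients of a sparse set have a short description. This idea goes back to Chang (2002), and the descent argument below is in the spirit of Lee (2017).

**LEMMA 2.5.** *If $m\ge\log N$, then $E\Gamma_\delta(g)\le C\delta^{9/8}$.*

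**PROOF.** Let $y=1_A$, where $A=A(g)$ attains the supremum. Then

$$\|y\|^2\le\delta,\qquad\|y\|_{4/3}^2\le\delta^{3/2},\qquad\|\Pi_ky\|\le\sqrt2\,\delta .$$

The function $\Psi(v)=\frac12\|v\|_4^2$ has gradient $\Psi'(v)=v^3/\|v\|_4^2$, with $\Psi'(0)=0$. Differentiating twice and using Hölder's inequality,

$$\Psi(v+z)\le\Psi(v)+(\Psi'(v),z)+\tfrac32\|z\|_4^2 .\tag{2.13}$$

Let $\theta=\delta^{1/8}/4$ and $t_l=\delta2^{-l}$. Start from $v=0$ and run stages $l=0,1,\dots,L$. At stage $l$, look for the first trigonometric basis vector $\varphi$, taken with either sign, for which $(y-\Psi'(v),\varphi)>\theta t_l$. Replace $v$ by $v+\theta t_l\varphi/6$, and repeat until there is no such $\varphi$.

Since $\|\varphi\|_4^2\le2$, (2.13) shows that each step increases $(y,v)-\Psi(v)$ by at least $\theta^2t_l^2/12$. This quantity starts at zero and never exceeds $\frac12\|y\|_{4/3}^2$. So the numbers $T_l$ of steps in the stages satisfy

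$$\sum_lT_lt_l^2\le6\delta^{3/2}\theta^{-2}.\tag{2.14}$$

Let $M_l$ list the signed vectors used in stages $0,\dots,l$, with a stop symbol after each stage. Then

$$H(M_l)\le\{l+1+E(T_0+\dots+T_l)\}\log(2N+1).\tag{2.15}$$

The list $M_l$ determines the value $z_l$ of $\Psi'(v)$ at the end of stage $l$, and

$$\|\Pi_k(y-z_l)\|\le2\theta t_l\le t_l/2\quad\text{for all }k.$$

Let $S_l$ consist of the frequencies $k\notin\bar S_{l-1}$ with $\|\Pi_kz_l\|>t_l$, and put $y_l=\Pi_{S_l}z_l$. If $k\notin\bar S_l$, then $\|\Pi_ky\|\le3t_l/2$. Consequently, for $k\in S_l$,

$$t_l/2\le\|\Pi_ky\|\le3t_l,\qquad\|\Pi_ky_l\|\le4t_l,\qquad\|\Pi_k(y-y_l)\|\le4\theta\|\Pi_ky\|.$$

Choose $L$ with $N(3t_L/2)^2\le\theta^2\delta$. Then $\|y-\bar y\|^2\le17\theta^2\delta$ and $\|\bar y\|^2\le4\delta$.

Apply Lemma 2.2 with $G=g$ and $b_l=16t_l^2$. Projection does not increase relative entropy, so $h_l\le H(M_l)$. From (2.3)–(2.5), (2.14) and (2.15),

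$$E\langle(g\star y-Z)^2\rangle\le C\theta^2\delta+C\frac{\log N}m(\delta^2+\delta^{3/2}\theta^{-2})\le C\delta^{5/4}.$$

By (2.6), $Ee^{zZ(i,s)}\le e^{2\delta z^2}$ for real $z$, so $E\langle Z^4\rangle\le C\delta^2$. Finally, Hölder's inequality gives

$$\Gamma_\delta(g)\le\delta^{1/2}\langle(g\star y-Z)^2\rangle^{1/2}+\delta^{3/4}\langle Z^4\rangle^{1/4},$$

and we take expectations. ‖

Let $\tilde\varepsilon$ be $\varepsilon$ followed by $N-n$ columns of zeros. The functional $\Gamma_\delta$ is a seminorm. Conditioning $g$ on the signs of its first $n$ columns and using Jensen's inequality, we get $E\Gamma_\delta(\tilde\varepsilon)\le C\delta^{9/8}$.

Consider disjoint subsets $A_a$ of $\mathbb Z_N$ with densities in $(\delta/2,\delta]$. There are at most $2/\delta$ of them. Assign each $(i,s)$ to an index $a$ maximizing $|\tilde\varepsilon\star1_{A_a}|$, and let $\beta_a$ be the proportion assigned to $a$. Taking $w$ to be a signed multiple of the indicator of each of these parts, we obtain

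$$\big\langle\max_a|\tilde\varepsilon\star1_{A_a}|\big\rangle\le\sum_a(1+\beta_a/\delta)\Gamma_\delta(\tilde\varepsilon)\le3\delta^{-1}\Gamma_\delta(\tilde\varepsilon).$$

For $0\le s<n$ we have $U_A(i,s)=(N/n)^{1/2}(\tilde\varepsilon\star1_A)(i,s)$. Grouping sets by size, we conclude that every family of disjoint sets of density at most $2^{-l}$ satisfies

$$\frac1{mn}\sum_i\sum_{s<n}\max_a|U_{A_a}(i,s)|\le24\sum_{q\ge l}2^q\Gamma_{2^{-q}}(\tilde\varepsilon).\tag{2.16}$$

The right side does not depend on the family, and its mean is at most $C2^{-l/8}$. With Gaussian weights $g_j$ in place of $\varepsilon_{ij}$, summing fourth moments bounds the expected maximum by $C2^{-l/4}$ for each $s$.

Now let $x_1,\dots,x_N$ be given. Order the indices by each of the $r$ coordinates, breaking ties arbitrarily. For $2^l\le N$, cut each ordering into $2^l$ equal consecutive pieces, said to be of level $l$. A *box of type* $(l_1,\dots,l_r)$ is an intersection of pieces of these levels, one from each ordering. Boxes of one type are disjoint and have density at most $2^{-\max_c l_c}$.

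An initial segment of an ordering is a disjoint union of pieces, at most one of each level. So $A(t)=\{j:x_j\le t\}$ is a disjoint union of boxes, at most one of each type. Let $A_p(t)$ be the union of those with $\max_c l_c\le p$. By (2.16),

$$E\max_x\frac1{mn}\sum_i\sum_{s<n}\sup_t|U_{A(t)}(i,s)-U_{A_p(t)}(i,s)|\le\omega_p:=C\sum_{l>p}(l+1)^r2^{-l/8}.\tag{2.17}$$

The corresponding error for Gaussian weights is also at most $\omega_p$, and $\omega_p\to0$. This proves part (b).

To finish, fix $p$. Each $A_p(t)$ is a union of some of the $q=2^{rp}$ boxes $B_1,\dots,B_q$ of type $(p,\dots,p)$. Let $\mu_s$ be the empirical law of the $m$ vectors $(U_{B_a}(i,s))_{a\le q}$, and let $\nu_s$ be the law of the same vector under Gaussian weights. By (2.1) and (2.17),

$$E\rho_r(\varepsilon)\le2\omega_p+q^{1/2}E\max_x\frac1n\sum_{s<n}d_{BL}(\mu_s,\nu_s).$$

For every $\eta>0$ there are $R$ and $C'$, depending only on $\eta$ and $q$, such that

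$$d_{BL}(\mu_s,\nu_s)\le\eta+C'\int_{[-R,R]^q}|\hat\mu_s(u)-\hat\nu_s(u)|\,du .$$

To see this, convolve both laws with a concentrated Fejér kernel. The resulting densities differ everywhere by at most the integral. Since $\nu_s$ has second moment one, its smoothed version puts nearly all its mass on a fixed cube, and the bound follows.

Taking $y=\sum u_a1_{B_a}$ shows that the average of the integrand over $s$ is at most $\Xi_n(R)$. Use (2.12), and then let $\eta\to0$ and $p\to\infty$. The theorem is proved. ‖

We turn to the exact threshold. Call an array $\{X_{n,j}\}$ in some $\mathbb R^r$ *admissible* if each row $X_{n,1},X_{n,2},\dots$ is stationary with the same marginal d.f. $F$, and the empirical d.f. $\hat F_n$ of $X_{n,1},\dots,X_{n,n}$ satisfies $\sup_t|\hat F_n(t)-F(t)|\to0$ in probability. By the ergodic theorem, every stationary ergodic sequence is admissible.

Let $W$ be the $F$-Brownian bridge, with covariance $F(s\wedge t)-F(s)F(t)$. Call random weights *universal* if $W_n$ converges weakly to $W$ in $\ell^\infty(\mathbb R^r)$ for every admissible array independent of them.

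**THEOREM 2.6.** *Universal weights $d_{n,j}=\pm n^{-1/2}$, with $(d_{n,1},\dots,d_{n,n})$ taking at most $m_n$ values, exist if and only if $m_n/\log n\to\infty$. More precisely:*

*(i) If $m_n/\log n\to\infty$, there are sets $\mathcal E_n$, containing a proportion $1-o(1)$ of the $m_n\times n$ tables, such that any choice of tables from the $\mathcal E_n$ gives universal weights. For these weights, $\sum_jd_{n,j}X_j$ is asymptotically $N(0,EX_1^2)$ for every real stationary ergodic sequence with $EX_1^2<\infty$.*

*In (ii) and (iii), let the weight vector be any real random vector, independent of the observations, that takes at most $m_n$ values and satisfies $\max_j|d_{n,j}|\le a_n$ for constants $a_n\to0$.*

*(ii) If the weights are universal, then $m_n/\log(1/a_n)\to\infty$.*

*(iii) If $\liminf m_n/\log(1/a_n)=0$, there is a stationary weakly mixing sequence of signs $X_j$ with mean zero such that $\sum_jd_{n,j}X_j$ does not converge in law to $N(0,1)$.*

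**PROOF.** (i) By Theorem 2.1, $c_n=E\sum_r2^{-r}\rho_r(\varepsilon)\to0$. Let $\mathcal E_n$ consist of the tables with $\sum_r2^{-r}\rho_r(\varepsilon)\le c_n^{1/2}$ and $\Lambda(\varepsilon)\le16$. Their proportion tends to one by Markov's inequality and (2.4).

Given an admissible array, the process $V^g_X$ is conditionally Gaussian with covariance $\hat F_n(s\wedge t)$. This converges uniformly in probability to $F(s\wedge t)$. Orthants form a Vapnik–Chervonenkis class, so their $L_2$ covering numbers are polynomial, uniformly in the underlying law. Dudley's entropy bound then gives asymptotic equicontinuity (van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8).

Hence $V_X^g$ converges weakly to the centered Gaussian process with covariance $F(s\wedge t)$. Since $\rho_r(\varepsilon)\to0$, so does $V_n(t)=\sum_jd_{n,j}I[X_{n,j}\le t]$. Universality follows from $W_n=V_n-FV_n(\infty)$.

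The spectral representation of a stationary sequence gives

$$E\Big\{\sum_jd_{n,j}f(X_j)\Big\}^2\le\Lambda(\varepsilon)Ef(X_1)^2 .$$

Approximating the identity function by step functions in $L_2(F)$ proves the last assertion of (i).

For (ii) and (iii) we use the following *test sequences*. Let $T\subset[1,2]$ have at most two elements, and let $\theta_\alpha$, $\alpha\in T$, be independent uniform phases. Given the phases, let $\xi_j$, $j\in\mathbb Z$, be independent signs with means

$$y_j=\tfrac12\sum_{\alpha\in T}\cos(\alpha j+\theta_\alpha).$$

These sequences are stationary with mean zero, and $E(\xi_1+\dots+\xi_n)^2\le Cn$ uniformly in $T$.

**LEMMA 2.7.** *For each $\nu$ let $b=(b_j)$ be a finitely supported random real sequence, independent of the test sequences, that takes at most $m_\nu$ values and satisfies $|b_j|\le a_\nu\to0$. Suppose that $d_{BL}(\mathcal L(\sum b_j\xi_j),N(0,1))\to0$ uniformly over the test sequences. Then $m_\nu/\log(1/a_\nu)\to\infty$.*

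**PROOF.** Write $a=a_\nu$ and $s=\sum b_j^2$. Taking $T$ empty gives $Ee^{-u^2s/2}\to e^{-u^2/2}$ for all $u$, so $s\to1$ in probability. We may replace $b$ by zero on $\{s>2\}$. Given $b$ and the phases, the characteristic function of $\sum b_j\xi_j$ is then

$$\exp\Big\{\mathbf iu\sum b_jy_j-\frac{u^2}2\sum b_j^2(1-y_j^2)\Big\}+O(|u|^3a).\tag{2.18}$$

The function $Q(\alpha)=E|\sum b_j^2e^{\mathbf ij\alpha}|^2$ has mean at most $2a^2$ over the circle. Choosing $K=\lfloor a^{-1/2}\rfloor$ points independently and uniformly in $[1,2]$, we find distinct $\alpha_1,\dots,\alpha_K$ with

$$\sum_pQ(2\alpha_p)+\sum_{p\ne p'}\{Q(\alpha_p+\alpha_{p'})+Q(\alpha_p-\alpha_{p'})\}\le CK^2a^2\le Ca.$$

Expanding $y_j^2$ now gives $E|\sum b_j^2y_j^2-\#T/8|\to0$, uniformly over the sets $T$ formed from these points.

Put $R_p=|\sum b_je^{\mathbf ij\alpha_p}|$, and let $J_0(x)=Ee^{\mathbf ix\cos\theta}$ be the Bessel function. Average (2.18) over the phases and over $b$. For each $u$, uniformly in $p\ne p'$,

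$$EJ_0(uR_p/2)\to e^{-u^2/16},\qquad E\,J_0(uR_p/2)J_0(uR_{p'}/2)\to e^{-u^2/8}.\tag{2.19}$$

Set $J_0(\infty)=0$. For each $R\in[0,\infty]$ there is $u>0$ with $J_0(uR/2)\ne e^{-u^2/16}$. By compactness there is a finite set $\mathcal U$ with

$$\inf_R\sum_{u\in\mathcal U}\{J_0(uR/2)-e^{-u^2/16}\}^2>0.$$

Regard $(J_0(uR_p/2)-e^{-u^2/16})_{u\in\mathcal U}$ as an element of the Hilbert space of $\mathbb R^{\mathcal U}$-valued functions of $b$. This space has dimension at most $d=m_\nu\#\mathcal U$. The $K$ elements have norms bounded below. By (2.19), after normalization their pairwise inner products are at most $\eta$ in modulus, where $\eta\to0$.

We conclude with the rank argument of Alon (2009). Fix $\tau>0$, and put $q=\lceil\tau d\rceil$ and $c_\tau=e(1+1/\tau)$. The Gram matrix of the $q$th tensor powers of the unit vectors has rank at most $\binom{d+q-1}q\le c_\tau^q$. Comparing its trace with its Hilbert–Schmidt norm shows that its rank is at least

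$$\frac{K^2}{K+K^2\eta^{2q}}\ge\tfrac12\min\{K,\eta^{-2q}\}.$$

Once $\eta^{-2}>2c_\tau$, it follows that $\log K\le\log2+(\tau d+1)\log c_\tau$. Now $K\to\infty$, and $\tau\log c_\tau\to0$ as $\tau\to0$. Hence $\log K=o(d)$. ‖

(ii) Any array whose rows are test sequences is admissible, and for it $W_n(0)=-\frac12\sum d_{n,j}X_{n,j}$. Choose a nearly worst test sequence for each $n$. Universality then gives the hypothesis of Lemma 2.7, and (ii) follows.

(iii) Let $\mathcal M$ be the compact metrizable space of stationary laws on $\{-1,1\}^{\mathbb Z}$ that are invariant under reversal of all signs. Its weakly mixing members form a $G_\delta$, because ergodic laws do and $\mu$ is weakly mixing exactly when $\mu\times\mu$ is ergodic. They are also dense. Indeed, mix any $\mu\in\mathcal M$ with a small multiple of the fair coin law, and pass to the $k$-step Markov chain with the same marginals of length $k+1$.

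Suppose that the central limit theorem holds for all weakly mixing members of $\mathcal M$, and fix $\eta>0$. The closed sets

$$\Big\{\mu:\ d_{BL}\Big(\mathcal L_\mu\Big(\sum_jd_{n,j}X_j\Big),N(0,1)\Big)\le\eta\ \text{ for all }n\ge n_0\Big\},\qquad n_0\ge1,$$

cover a residual set. By Baire's theorem, one of them contains a neighborhood $O$ of some $\mu\in\mathcal M$.

Draw a word $(w_0,\dots,w_{\ell-1})$ from $\mu$, an offset $\tau$ uniform on $\{0,\dots,\ell-1\}$, and a test sequence $\xi$, all independently. Set

$$X_j=\xi_qw_p\quad\text{when }j+\tau=q\ell+p,\ 0\le p<\ell .$$

The law of $X$ belongs to $\mathcal M$. Since $\xi_qw$ has the law of $w$, the marginals of $X$ of length $k$ are within $k/\ell$ of those of $\mu$ in total variation. So there is an $\ell$ for which this law lies in $O$ for every test sequence.

Now $\sum_jd_{n,j}X_j=\sum_qb_q\xi_q$, where $b$ is independent of $\xi$, takes at most $m_n\ell2^\ell$ values, and satisfies $|b_q|\le\ell a_n$. By assumption we can choose $n\ge n_0$ with

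$$\ell a_n\le\eta,\qquad m_n\ell2^\ell\le\log\{1/(\ell a_n)\}.$$

Doing this for a sequence $\eta\to0$ contradicts Lemma 2.7. ‖

With sign weights, the model $Y_{n,j}=\Delta d_{n,j}+X_{n,j}$ is a comparison of two groups. Let $G_n^\pm$ and $F_n^\pm$ be the empirical d.f.'s of the responses and of the errors in the two groups. For a location functional $T$, put $\hat\Delta_n=\frac12\sqrt n\{T(G_n^+)-T(G_n^-)\}$.

**COROLLARY 2.8.** *Use the weights of Theorem 2.6(i), and let the errors be real, stationary and ergodic with a continuous d.f. Then each of the following has the same limit law as for independent errors and independent fair signs:*

*(i) the Kolmogorov–Smirnov statistic $\frac12\sqrt n\sup_t|F_n^+(t)-F_n^-(t)|$;*

*(ii) the rank statistic $\sum_j(d_{n,j}-\bar d_n)\varphi(\hat F_n(X_j))$, where $\bar d_n=n^{-1}\sum_j d_{n,j}$ and $\varphi$ is continuous and of bounded variation on $[0,1]$;*

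*(iii) $\hat\Delta_n-\Delta$ for $T(G)=\int_0^1G^{-1}(u)J(u)\,du$, where $J$ is continuous, has compact support in $(0,1)$ and has integral one;*

*(iv) $\hat\Delta_n-\Delta$ for the root $T(G)$ of $\int\psi(x-T)\,dG(x)=0$, where $\psi$ is bounded, takes both signs, and has a positive uniformly continuous derivative.*

**PROOF.** Let $n_\pm$ be the group sizes, and put

$$\hat W_n=V_n-\hat F_nV_n(\infty)=2n_+n_-n^{-3/2}(F_n^+-F_n^-).$$

Since $V_n(\infty)=O_P(1)$, both $\hat W_n$ and $D_n=\frac12\sqrt n(F_n^+-F_n^-)$ converge weakly to $W$. Also $F_n^\pm\to F$ uniformly in probability. This gives (i).

The statistic in (ii) equals $-\int\hat W_n(t-)\,d\varphi(\hat F_n(t))$. The integrators have bounded variation and converge uniformly in probability to $\varphi(F)$. The limit is therefore $-\int W\,d\varphi(F)$.

In (iii), let $K'=J$. With probability tending to one, the first integrand below vanishes outside a fixed compact interval, and

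$$\hat\Delta_n-\Delta=-\tfrac12\sqrt n\int\{K(F_n^+)-K(F_n^-)\}\,dt=-\int J(F)D_n\,dt+o_P(1).$$

In (iv), $T(F_n^\pm)\to T(F)$ in probability by monotonicity. Subtracting the two defining equations and integrating by parts gives

$$(\hat\Delta_n-\Delta)\Big\{\int\psi'(t-T(F))\,dF(t)+o_P(1)\Big\}=-\int D_n(t)\,\psi'(t-T(F_n^+))\,dt.$$

In each case the limit is a functional of $W$ and $F$ alone, and the same calculation applies to independent errors and signs. ‖

**REMARK.** Two restrictions in Theorem 2.1 cannot be removed.

The first is stationarity. Take any table with $m=o(n)$. An extreme point $y$ of $\{y\in[-1,1]^n:\varepsilon y=0,\ \sum y_j=0\}$ has at most $m+1$ coordinates other than $\pm1$. Let the $X_j$ be independent signs with means $y_j$, all multiplied by one further fair sign. They are identically distributed and their average tends to zero. However, $E(\sum d_{n,j}X_j)^2\le(m+1)/n\to0$.

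The second concerns the index sets: the theorem does not extend to all classes of bounded Vapnik–Chervonenkis dimension. Take any table with $m\le n$, and let $X_j=j+s \bmod n$ with $s$ uniform. For each $(i,s)$, take the points $j+s$ at which $\varepsilon_{ij}$ has the majority sign of row $i$, and retain each independently with probability $n^{-1/4}$. With probability tending to one, all these sets have at least $n^{3/4}/4$ points. Also no 13 of them share 13 points, since the expected number of such configurations is at most $n^{39-169/4}$. The class therefore has dimension at most 16, and its process with Gaussian weights is bounded in probability. With the weights of the table, its supremum norm is always at least $n^{1/4}/4$.
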